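# The Size of the Internal Model in Time-varying Optimization: A Sharp Memory–Rate Law for Time-invariant Tracking of Quasi-periodic Minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*— The internal model principle specifies dynamics that a tracking algorithm must contain, but not how large a fast algorithm must be. We settle this question, up to subpolynomial factors, for an unknown smooth strongly convex loss with condition number $\kappa$ that is translated by a sum of $d$ sinusoids with known generic frequencies. We consider smooth time-invariant gradient-feedback algorithms in high dimension, with $m$ states per decision variable, and determine their optimal time constant for every $m\ge(\log\kappa)^3$. With polylogarithmic $m$, it is $\kappa^{d/(d+6-4\sqrt2)+o(1)}$. With unrestricted $m$, it is $\kappa^{(d+2)/(d+4)+o(1)}$, and attaining this value requires $m\ge\kappa^{d/(d+4)-o(1)}$, although the exosystem has only $2d$ states per variable. The limitation holds for local convergence of nonlinear algorithms, and it is attained by globally convergent linear ones. For $d\ge2$, coordinate-wise linear algorithms of bounded order cannot improve on the unaccelerated exponent one.**

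## I. Introduction

In power systems, robotics, and signal processing, decisions often have to follow the minimizer of a loss that changes while it is being optimized [1]. Bianchin and Van Scoy [2] treated this task as an output regulation problem. They concluded that a gradient-feedback algorithm that tracks exactly must contain a model of the *exosystem* generating the variation. Their design uses one copy of the exosystem, but it also requires the loss and its solution map. When the loss is known only through its condition number $\kappa$, the speed of convergence becomes the central issue. We measure it by the *time constant* $\tau$, meaning that the error decays as $e^{-k/\tau}$.

For static problems, two states per decision variable give the optimal order $\tau\asymp\sqrt\kappa$ [3]. For time-varying quadratic losses, internal models were introduced in [4]. Rate limitations are known for minimal-order linear algorithms [5] and for polynomial drifts [6], with time constants of order $\kappa$ and $\sqrt\kappa$, respectively. Ramp drifts are studied in [7]. The work closest to ours is [8], which synthesizes algorithms for non-quadratic losses numerically when the exosystem has finitely many harmonics. It observes that the computed rate varies irregularly with the frequency. None of these works determines the best rate for non-quadratic losses under quasi-periodic drift, or the number of states that this rate requires. Memory lower bounds for static optimization [9], [10] concern nonsmooth losses and dimension-dependent query complexity.

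This leaves two questions:

1) How large must the state of an algorithm be in order to track at a prescribed speed?
2) How can an algorithm of that size be constructed?

We answer both for a fixed unknown loss translated by $d$ sinusoids with known generic frequencies. The algorithms are the smooth time-invariant ones of [2], with $m$ states per variable, and the dimension is large. Our contributions are the following.

1) We prove a limitation that couples $\kappa$, $m$, and $\tau$ (Theorem 5). For $d\ge2$, we also show that coordinate-wise linear algorithms of bounded order have $\tau\ge\kappa^{1-o(1)}$ (Theorem 6).
2) We give a design (Algorithm 1) that meets the limitation whenever $m\ge(\log\kappa)^3$. In this range the optimal time constant is (Theorem 10)

$$
\tau^\star(\kappa,m)=\kappa^{o(1)}\max\Big\{\big(\kappa\,m^{-c_2}\big)^{\frac1{1+c_1}},\ \kappa^{\frac{d+2}{d+4}}\Big\},\tag{1}
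$$

where

$$
c_1:=\frac{6-4\sqrt2}{d},\qquad c_2:=\frac{2-(d+2)c_1}{d}>0 .
$$

Thus the fastest algorithms in this class are larger than the exosystem by a power of $\kappa$. The reason is that acceleration at one frequency constrains the algorithm at many harmonics of that frequency, even though these harmonics are absent from the minimizer.

The analysis uses Zames–Falb multipliers for exponential rates [11]–[13]. Their necessity for a scalar linear system repeated across coordinates was proved in [14]; see also the duality bounds of [15] and the phase limitations of [16]. We adapt the duality idea of [14] to nonlinear algorithms that may couple coordinates. The main new step is a scale-by-scale estimate relating the multiplier to the number of states.

We formulate the problem in §II and reduce it to a phase constraint in §III. The limitation and the design are given in §IV and combined in §V. Conclusions are drawn in §VI.

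## II. Problem setting

We study the problem

$$
\min_{x\in\mathbb R^n}f(x,\theta_k),\qquad f(x,\theta):=f_\circ\big(x-x^\star(\theta)\big),\tag{2}
$$

where $k\in\mathbb N_{\ge0}$ is time.

### A. Standing assumptions

**Assumption 1** (Loss). The function $f_\circ$ is unknown. It belongs to the class $\mathcal F_n$ of $1$-strongly convex functions on $\mathbb R^n$ with $\kappa$-Lipschitz gradient and $\nabla f_\circ(0)=0$, where $\kappa>1$ is known. □

Normalizing the strong convexity constant to one only rescales the gradient.

**Assumption 2** (Exosystem). The parameter $\theta=(\theta^{(1)},\dots,\theta^{(d)})\in(\mathbb C^n)^d$, with $d\ge1$, satisfies

$$
\theta^{(l)}_{k+1}=e^{i\omega_l}\theta^{(l)}_k,\qquad x^\star(\theta)=\operatorname{Re}\sum_{l=1}^d\theta^{(l)} .
$$

The frequencies $\omega\in\mathbb R^d$ are known, and $\theta_0$ is unknown. □

**Assumption 3** (Generic frequencies). For every $\eta>0$ there is $c>0$ such that $\operatorname{dist}(j\cdot\omega,2\pi\mathbb Z)\ge c|j|^{-d-\eta}$ for all $j\in\mathbb Z^d\setminus\{0\}$. □

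By the Borel–Cantelli lemma, Assumption 3 holds for almost every $\omega$. By the transference theorem [17, Ch. V, Thm. VI], it has the following consequence. For every $\eta>0$ there is $C$ such that, for all $N>0$,

$$
\{j\cdot\omega:|j|\le N\}+2\pi\mathbb Z\ \text{ meets every interval of length }\ C(1+N)^{-d+\eta}.\tag{3}
$$

Assumptions 1–3 are in force throughout, and $\omega$ is fixed.

### B. Algorithm structure

As in [2], an algorithm has a state $z_k\in\mathbb R^{n_c}$ and takes the form

$$
z_{k+1}=F_c(z_k,y_k),\qquad x_k=G_c(z_k),\qquad y_k=\nabla_xf(x_k,\theta_k).\tag{4}
$$

The maps are $C^1$ near the origin, with $F_c(0,0)=0$ and $G_c(0)=0$. They may depend on $n$, $\kappa$, and $\omega$, but not on $f_\circ$. We call (4) *coordinate-wise linear of order $m$* if it applies one linear system with $m$ states separately to each coordinate.

**Definition 1** (Time constant). Let $\rho=e^{-1/\tau}$. Algorithm (4) *has time constant $\tau$* if, for each $f_\circ\in\mathcal F_n$, there are $C,\delta>0$ with the following property. Every solution with $\|z_0\|+\|\theta_0\|\le\delta$ exists for all $k$ and satisfies

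$$
\|y_k\|\le C\rho^k(\|z_0\|+\|\theta_0\|),\qquad\text{and}\qquad\|z_k\|\le C\rho^k\|z_0\|\ \text{ if }\theta_0=0 .
$$

The property is *global* if one can take $\delta=\infty$. □

**Definition 2** (Achievability). For $m\ge1$, the triple $(\kappa,m,\tau)$ is *achievable* if, for infinitely many $n$, some algorithm (4) with $n_c\le mn$ has time constant $\tau$. The infimum of such $\tau$ is denoted $\tau^\star(\kappa,m)$. □

**Problem 1** (Memory–rate problem). Determine the growth of $\tau^\star(\kappa,m)$ as $\kappa\to\infty$, and construct algorithms that attain it. □

The answer will be expressed through

$$
\Gamma(s):=\min\Big\{1+c_1+c_2s,\ \frac{d+4}{d+2}\Big\},\qquad K(\tau,m):=\min\big\{\tau^{1+c_1}m^{c_2},\ \tau^{\frac{d+4}{d+2}}\big\},
$$

so that $K(\tau,\tau^s)=\tau^{\Gamma(s)}$. The two branches meet at $s_*:=d/(d+2)$. For $s\le s_*$,

$$
\Gamma(s)=1+\frac{2s}d+c_1R,\qquad R:=1-s-\frac{2s}d .\tag{5}
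$$

*Remark 1* (Scope). The second bound in Definition 1 is a quantitative form of the stability hypothesis in [2, Thm. 2]. Algorithms with an explicit clock, or with adaptive states that do not return to equilibrium, are outside this class. The time constant is an asymptotic rate, and the prefactor $C$ may depend on $\kappa$. □

## III. The phase constraint

We first reduce algorithms in growing dimension to two scalar functions. Let $A_c,B_c,C_c$ be the Jacobians $\partial_zF_c,\partial_yF_c,\partial_zG_c$ at the origin, and let $A:=A_c+B_cC_c$. For $\theta=0$, introduce the signals

$$
u:=y-x,\qquad v:=\kappa x-y,\qquad\text{so that }\ u+v=(\kappa-1)x .\tag{6}
$$

The linearized transfer function from $u$ to $-v$ is

$$
W(\zeta):=I-(\kappa-1)C_c(\zeta I-A)^{-1}B_c .
$$

Logarithms and arguments are always principal.

**Lemma 1** (Loop matrix). Suppose (4) has time constant $\tau$. Then:

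(i) $W(e^{i\omega_l})=\kappa I$ for every $l$.

(ii) For $|\zeta|>\rho$, the matrix $W(\zeta)$ has no eigenvalue in $(-\infty,0]$. Moreover, $\det W$ is a ratio of monic polynomials of degree $n_c$ with all roots in $|\zeta|\le\rho$.

(iii) For $r>\rho$, both $\|W\|$ and $\frac1n|\operatorname{tr}\log W|$ are bounded on $|\zeta|\ge r$ by a constant depending only on $r/\rho$. □

*Proof.* For quadratic $f_\circ$ the closed loop is $C^1$. Differentiating at the origin shows that its linearization also satisfies Definition 1.

Take $f_\circ=\frac12\|x\|^2$. Then $A$ has spectral radius at most $\rho$. The steady-state gain from $x^\star$ to $y$ is $-I-C_c(\zeta I-A)^{-1}B_c$, and it must vanish at $e^{i\omega_l}$. This gives (i).

Next let $E\in\mathbb R^{n\times q}$ have orthonormal columns, and take the Hessian $I+t(\kappa-1)EE^{\mathsf T}$ with $t\in[0,1]$. The closed-loop characteristic polynomial is

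$$
\det(\zeta I-A)\,\det\big((1-t)I+tE^{\mathsf T}W(\zeta)E\big).
$$

It has no root in $|\zeta|>\rho$, so $E^{\mathsf T}WE$ has no eigenvalue in $(-\infty,0]$ there. The choice $E=I$ gives (ii).

The function $\frac1q\operatorname{tr}\log(E^{\mathsf T}WE)$ is analytic in $|\zeta|>\rho$, vanishes at infinity, and has imaginary part in $[-\pi,\pi]$. By the Borel–Carathéodory inequality, it is bounded on $|\zeta|\ge r$ in terms of $r/\rho$. The case $q=n$ is the second bound in (iii).

The case $q=1$ bounds $a^{\mathsf T}Wa$ for real unit vectors $a$. For orthonormal real $a,b$, polarization bounds the sum of $a^{\mathsf T}Wb$ and $b^{\mathsf T}Wa$, and the case $q=2$ bounds their product. Hence each is bounded, and so is $\|W\|$. □

**Theorem 2** (Phase constraint). Let $(\kappa,m,\tau)$ be achievable, and put $\epsilon:=1/(2\tau)$ and $r:=e^{-\epsilon}$. There exist a function $\Phi$, analytic in $|\zeta|>\rho$, and a *multiplier*

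$$
M(\nu)=1-\sum_{t\in\mathbb Z\setminus\{0\}}h_te^{-i\nu t},\qquad h_t\ge0,\quad\sum_th_t<1,\tag{7}
$$

with the following properties. We have $\Phi(\infty)=0$ and $\Phi(e^{i\omega_l})=\log\kappa$ for all $l$. The phases $\vartheta(\nu):=\operatorname{Im}\Phi(re^{i\nu})$ and $\psi(\nu):=\arg M(\nu)$ satisfy

$$
\int_0^{2\pi}|\vartheta'|\,d\nu\le4\pi m,\qquad|\vartheta(\nu)+\psi(\nu)|\le\frac\pi2\quad\text{for all }\nu .\tag{8}
$$

□

*Proof.* Let $W_n$ be the loop matrices, and fix a countable dense set $\mathcal N\subset\mathbb R$. By Lemma 1, we may pass to a subsequence along which:

- $\frac1n\operatorname{tr}\log W_n$ converges locally uniformly to a function $\Phi$;
- for each $\nu\in\mathcal N$, the eigenvalue distribution of $W_n(re^{i\nu})$ converges weakly to a measure $\Lambda_\nu$.

The stated values of $\Phi$ follow from Lemma 1. The argument of each linear factor of $\det W_n$ increases monotonically by $2\pi$ around $|\zeta|=r$. This gives the first bound in (8).

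For $\nu\in\mathcal N$ and $g\in\operatorname{supp}\Lambda_\nu$, consider

$$
a_{\nu,g}(t):=\operatorname{Re}\Big[g\Big(1-\frac{e^{-i\nu t}}{\cosh\epsilon t}\Big)\Big],
$$

a continuous function on the compact space $\mathcal T:=(\mathbb Z\setminus\{0\})\cup\{\infty\}$. We claim that no finite convex combination $\sum_jp_ja_{\nu_j,g_j}$ is negative on all of $\mathcal T$.

Suppose otherwise, and put $S(t):=-\sum_jp_j\operatorname{Re}(g_je^{-i\nu_jt})$. Then there is $\delta>0$ with

$$
S(0)\ge\delta,\qquad S(t)\le(S(0)-\delta)\cosh\epsilon t\quad(t\ne0).\tag{9}
$$

We construct a loss on which the algorithm is too slow.

*Step 1: Directions.* Write $W^j:=W_n(re^{i\nu_j})$. Since $g_j\in\operatorname{supp}\Lambda_{\nu_j}$, this matrix has $N\to\infty$ eigenvalues within $o(1)$ of $g_j$. Let $\xi_j$ be $N^{-1/2}$ times the sum of the corresponding orthonormal Schur vectors, each multiplied by an independent uniformly random phase.

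Then $\xi_j^*W^j\xi_j$ has mean $g_j+o(1)$. The quantities $\xi_{j'}^*W^j\xi_j$ for $j'\ne j$, and $\xi_{j'}^{\mathsf T}W^j\xi_j$ for all $j',j$, have mean zero. All variances are at most $2\|W^j\|^2/N$, which tends to zero by Lemma 1(iii). We fix phases for which all these quantities are within $o(1)$ of their means.

*Step 2: A slow trajectory.* Define

$$
u_k:=r^k\operatorname{Re}\sum_j\sqrt{2p_j}\,e^{i\nu_jk}\xi_j,\qquad\bar v_k:=-r^k\operatorname{Re}\sum_j\sqrt{2p_j}\,e^{i\nu_jk}W^j\xi_j .
$$

By Step 1, we can fix $n$ so large that $r^{-k-k'}\langle u_k,\bar v_{k'}\rangle$ is within $\delta/4$ of $S(k-k')$ for all $k,k'$.

Drive the algorithm with $y_k=x_k+u_k$, starting from $z=0$ at a large time. Then

$$
z_{k+1}=Az_k+B_cu_k+o(\|z_k\|+\|u_k\|),
$$

and $\|A\|<r$ in a suitable norm. Induction gives $z_k=O(r^k)$. Comparison with the linear steady state then gives $v_k=\bar v_k+o(r^k)$. Hence, for all $k,k'$ beyond some $k_1$,

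$$
\big|r^{-k-k'}\langle u_k,v_{k'}\rangle-S(k-k')\big|\le\delta/2 .
$$

Put $\varphi_k:=\frac12\langle u_k,v_k\rangle$. Using (9) and $r^{2k}+r^{2k'}=2r^{k+k'}\cosh\epsilon(k-k')$, we obtain

$$
\varphi_k\ge\delta r^{2k}/4,\qquad\langle u_k,v_{k'}\rangle\le\varphi_k+\varphi_{k'}\qquad(k,k'\ge k_1).\tag{10}
$$

*Step 3: The loss.* The convex function $\varphi(v):=\max\{0,\sup_{k\ge k_1}(\langle u_k,v\rangle-\varphi_k)\}$ is minimized at zero. By (10), $u_k\in\partial\varphi(v_k)$. Let

$$
f_\circ(x):=\tfrac12\|x\|^2+\tfrac1{\kappa-1}\min_v\big\{\varphi(v)+\tfrac12\|(\kappa-1)x-v\|^2\big\}.
$$

The minimum is a Moreau envelope, so $f_\circ\in\mathcal F_n$. By (6), at $x=x_k$ it is attained at $v_k$, and therefore $\nabla f_\circ(x_k)=x_k+u_k$.

Thus $(z_k)_{k\ge k_1}$ is a closed-loop trajectory with $\theta=0$ that tends to zero. Definition 1 gives $z_k=O(\rho^k)$, and so $\varphi_k=O(\rho^{2k})$. Since $\rho<r$, this contradicts (10) and proves the claim.

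*Step 4: Separation.* By the claim and the Hahn–Banach theorem, some probability measure on $\mathcal T$ gives every $a_{\nu,g}$ a nonnegative integral. Let $h_t$ be its mass at $t$ divided by $\cosh\epsilon t$. Then (7) holds, and $\operatorname{Re}(gM(\nu))\ge0$ on $\operatorname{supp}\Lambda_\nu$. Since $\operatorname{Re}M>0$, every nonzero $g$ in this support lies off the negative axis and satisfies $|\arg g+\psi(\nu)|\le\pi/2$.

The measure $\Lambda_\nu$ has no atom at zero, because $\|W_n\|$ and $\frac1n\log|\det W_n|$ are bounded. Hence $\vartheta(\nu)=\int\arg g\,d\Lambda_\nu(g)$. This proves the second bound in (8) on $\mathcal N$, and continuity extends it to all $\nu$. □

In words, the algorithm must build up the gain $\kappa$ at the frequencies $\omega_l$. Its phase must stay within $\pi/2$ of $-\psi$, and the total variation of that phase is limited by its memory.

## IV. The memory–rate problem

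### A. Fundamental limitations

We use the objects of Theorem 2, with $\tau$ large, and write $\ell:=\log(1/\epsilon)$ and $m=\epsilon^{-s}$. For a *scale* $\sigma\in[0,1]$, define kernels on $\mathbb R$ by

$$
P_\sigma(\nu):=\frac1\pi\frac{\epsilon^\sigma}{\epsilon^{2\sigma}+\nu^2},\qquad D_\sigma:=-\epsilon^\sigma P_\sigma' .
$$

They satisfy $|D_\sigma|\le P_\sigma$ and $\int|D_\sigma|=2/\pi$. Fix an index $l$, center both kernels at $\omega_l$, and set

$$
\alpha(\sigma):=\int D_\sigma\psi,\qquad\beta(\sigma):=-\int D_\sigma\vartheta,\qquad b(\sigma):=-\frac1\ell\int P_\sigma\log|M| .
$$

Let $\zeta_\sigma:=\exp(\epsilon^\sigma+i\omega_l)$. Suppose $F$ is bounded and analytic in $|\zeta|>1$ and continuous up to the circle. The Poisson formula and the Cauchy–Riemann equations give the following form of Bode's gain–phase relation:

$$
\frac d{d\sigma}\operatorname{Re}F(\zeta_\sigma)=-\ell\int D_\sigma\operatorname{Im}F(e^{i\nu})\,d\nu .\tag{11}
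$$

Apply this to $F(\zeta)=\Phi(r\zeta)$. Here $F(\zeta_1)=\log\kappa$. Also $F(\zeta_0)=O(1)$, because $|\operatorname{Im}F|\le\pi$ and $F(\infty)=0$. Together with (8), this yields

$$
\frac{\log\kappa}\ell=\int_0^1\beta\,d\sigma+O(1/\ell),\qquad\beta\le1+\alpha,\qquad|\alpha|\le1 .\tag{12}
$$

Thus $\beta=1$ corresponds to $\tau\approx\kappa$, and $\alpha$ measures the acceleration that the multiplier permits at each scale.

**Lemma 3** (Multiplier estimates). For $\sigma\le\sigma'$ and all real $\nu,\nu'$,

$$
\int_\sigma^{\sigma'}\alpha\le b(\sigma')-b(\sigma)+\frac{\log4}\ell,\tag{13}
$$

$$
\int P_\sigma\big(\log|M|+\ell\,b(\sigma)\big)^2\le\pi^2,\tag{14}
$$

$$
|M(\nu+\nu')-M(\nu)|\le|M(\nu')|+2\sqrt{|M(\nu)|\,|M(\nu')|}.\tag{15}
$$

□

*Proof.* The Wiener–Hopf factorization for killed random walks [18, Ch. XVIII.3] states that $M(\nu)=c_0M_+(e^{i\nu})\overline{M_-(e^{i\nu})}$, where $c_0>0$ and

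$$
M_\pm(\zeta)=1-\sum_{t\ge1}h_t^\pm\zeta^{-t},\qquad h_t^\pm\ge0,\quad\sum_th_t^\pm<1 .
$$

Put $b_\pm(\sigma):=-\ell^{-1}\log|M_\pm(\zeta_\sigma)|$. Then $b-b_+-b_-$ is constant, and (11) gives $\alpha=b_+'-b_-'=b'-2b_-'$. Furthermore,

$$
|M_-(\zeta_{\sigma'})-M_-(\zeta_\sigma)|\le\sum_th_t^-\big(1-|\zeta_\sigma|^{-t}\big)\le|M_-(\zeta_\sigma)| .
$$

Hence $b_-(\sigma')\ge b_-(\sigma)-(\log2)/\ell$, which proves (13).

The real and imaginary parts of a bounded analytic function have equal variances under harmonic measure, by the mean value property applied to its square. Since $|\arg M_\pm|\le\pi/2$, each $\log|M_\pm|$ has standard deviation at most $\pi/2$. This proves (14).

Finally,

$$
M(\nu)+M(\nu')-M(\nu+\nu')=M(0)+\sum_th_t(1-e^{-i\nu t})(1-e^{-i\nu't}).
$$

By the Cauchy–Schwarz inequality, the right side has modulus at most $2\sqrt{\operatorname{Re}M(\nu)\operatorname{Re}M(\nu')}$. This proves (15). □

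From now on, choose $l$ so that $V:=b(1)$ is smallest, and define

$$
\gamma(\sigma):=\int_\sigma^1\alpha .
$$

The next lemma is the central estimate. It shows that acceleration at fine scales is paid for at coarse scales.

**Lemma 4** (Cost of acceleration). Fix $\eta\in(0,1)$, and let $\tau$ be sufficiently large in terms of $\eta$ and $\omega$. Suppose that $0\le q\le d/(d+1)$ and that $\gamma(\sigma)\ge2q/d$ for some $\sigma$. Then

$$
\beta(\sigma')\le1-|\alpha(\sigma)|+3\eta\qquad\text{for }0\le\sigma'\le q-s-2\eta,\tag{16}
$$

$$
\gamma(\sigma')\le\gamma(q)+3\eta\qquad\text{for }0\le\sigma'\le q .\tag{17}
$$

□

*Proof.* *Step 1: Almost periods.* The kernel $P_1$ has mass $1/2$ within distance $\epsilon$ of its center. Apply (14) and Chebyshev's inequality at each of the $d$ frequencies. By the choice of $l$, there is a vector $\omega'$, within $\epsilon$ of $\omega$ in each entry, such that $|M|\le e^5\epsilon^V$ at each entry of $\omega'$.

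By (15), the even function $\sqrt{|M|}$ is subadditive. Thus $|M(j\cdot\omega')|\le de^5|j|^2\epsilon^V$ for $j\ne0$. For a constant $\delta=\delta(\eta)>0$ chosen below, let

$$
\Pi:=\{\nu:|M(\nu)|\le\delta\epsilon^{V-2q/d}\}\cup2\pi\mathbb Z .
$$

This set contains $j\cdot\omega'+2\pi\mathbb Z$ whenever $|j|\le N$, where $N$ is a positive constant times $\epsilon^{-q/d}$. Replacing $\omega$ by $\omega'$ moves these points by $O(N\epsilon)$, which is $O(\epsilon^q)$ because $q\le d/(d+1)$. By (3) with $\eta/2$, the set $\Pi$ meets every interval of length $\Delta:=\epsilon^{q-\eta}$.

*Step 2: Proof of (16).* By (14), there is $C=C(\eta)$ such that the set where $|M|<e^{-C}\epsilon^{b(\sigma)}$ has $P_\sigma$-mass at most $2\eta/\pi$. It therefore contributes at most $\eta$ to $|\alpha(\sigma)|$. Since $\psi$ is odd and $|M|$ is even, there is $\nu_0$ with

$$
\psi(\nu_0)\ge\tfrac\pi2(|\alpha(\sigma)|-\eta),\qquad|M(\nu_0)|\ge e^{-C}\epsilon^{b(\sigma)}\ge\tfrac14e^{-C}\epsilon^{V-2q/d}.
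$$

The last inequality uses (13) with $\sigma'=1$.

Take $\delta$ small. By (15), shifting $\pm\nu_0$ by any element of $\Pi$ changes $\psi$ by at most $\pi\eta/2$. Put $a:=\frac\pi2(1-|\alpha(\sigma)|+2\eta)$. By (8), every interval of length $\Delta$ contains a point where $\vartheta\le a$ and a point where $\vartheta\ge-a$. Therefore

$$
|\vartheta(\nu)|\le a+\int_\nu^{\nu+\Delta}|\vartheta'| .
$$

The last term has integral at most $4\pi m\Delta$ over one period. The periodization of $P_{\sigma'}$ is $O(\epsilon^{-\sigma'})$. Hence

$$
\beta(\sigma')\le\tfrac2\pi a+O(\epsilon^{q-s-\eta-\sigma'})\le\tfrac2\pi a+O(\epsilon^\eta),
$$

which proves (16).

*Step 3: Proof of (17).* Since $|\alpha|\le1$, we may assume $\sigma'\le\sigma'':=q-2\eta$. The bound $|M|\le2$ gives $b\ge-(\log2)/\ell$. Then (13) gives $V\ge2q/d-(\log8)/\ell$, so $|M|\le8\delta$ on $\Pi\setminus2\pi\mathbb Z$. For small $\delta$, shifts by elements of $\Pi$ therefore change $M$ by at most $1/4$, uniformly.

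Let $\bar M$ be the convolution of $\operatorname{Re}M$ with the Poisson kernel of width $\epsilon^{\sigma''}$. Its mean is one, so $\bar M(\nu_1)\ge1$ for some $\nu_1$, and $\bar M\ge3/4$ on $\nu_1+\Pi$. Its Lipschitz constant is at most $2\epsilon^{-\sigma''}$. Thus $\bar M(\omega_l)\ge3/4-2\epsilon^\eta\ge1/2$.

It follows that $|M|\ge1/4$ on a set of $P_{\sigma''}$-mass at least $1/7$. By (14), $b(\sigma'')=O(1/\ell)$. Then (13) gives $\int_{\sigma'}^{\sigma''}\alpha\le O(1/\ell)$. Adding $\int_{\sigma''}^q\alpha\le2\eta$ proves (17). □

**Theorem 5** (Memory–rate limitation). For every $\eta>0$ there is $\tau_0=\tau_0(\eta,\omega)$ such that every achievable triple with $\tau\ge\tau_0$ satisfies

$$
\kappa\le\tau^\eta K(\tau,m).
$$

□

*Proof.* We show that $\int_0^1\beta\le\Gamma(s)+O(\eta)$. The theorem then follows from (12) and $K(2\tau,m)\le4K(\tau,m)$, after rescaling $\eta$.

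If $\gamma(0)\le0$, then $\int_0^1\beta\le1$ and we are done. Otherwise, since $\gamma(1)=0$, there is $p\in(0,1)$ with $\gamma(p)=2p/d$. The bound $\gamma(p)\le1-p$ gives $p\le s_*$. By (12) and (17),

$$
\int_{\sigma'}^1\beta\le1-\sigma'+\frac{2p}d+3\eta\qquad(0\le\sigma'\le p).\tag{18}
$$

If $p\le s$, the choice $\sigma'=0$ finishes the proof, because $1+\frac2d\min\{s,s_*\}\le\Gamma(s)$.

Suppose $p>s$. For $0\le q\le p$, let

$$
\bar\alpha(q):=\max\{|\alpha(\sigma)|:\gamma(\sigma)\ge2q/d\}\le1 .
$$

Integrating (16) with $q=\sigma'+s+2\eta$, and using $\beta\le2$ on the remaining interval, gives

$$
\int_0^{p-s}\beta\le p-s-\int_s^p\bar\alpha(q)\,dq+O(\eta).\tag{19}
$$

On $[p,1]$, the function $\gamma$ travels from $2p/d$ to zero, and its speed at level $2q/d$ is at most $\bar\alpha(q)$. Hence $\frac2d\int_0^pdq/\bar\alpha(q)\le1-p$. Since $\bar\alpha\le1$, also $\frac2d\int_s^pdq/\bar\alpha(q)\le1-p-2s/d$. The Cauchy–Schwarz inequality now yields

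$$
\int_s^p\bar\alpha\ge\frac2d\cdot\frac{(p-s)^2}{1-p-2s/d}.
$$

Write $1-p-2s/d=tR$, with $R$ as in (5). Then $p-s=(1-t)R$ and $0<t<1$. Adding (19) to (18) with $\sigma'=p-s$, we find

$$
\int_0^1\beta\le1+\frac{2s}d+\frac{2R}d\Big(3-2t-\frac1t\Big)+O(\eta).
$$

Since $3-2t-1/t\le3-2\sqrt2$, the right side is at most $\Gamma(s)+O(\eta)$. □

For the algorithms usually considered in the literature, such as those in [5] and [8], a stronger limitation holds at small order.

**Theorem 6** (Algorithms of small order). For every $\eta>0$ there are $c,\tau_0>0$, depending on $\eta$ and $\omega$, with the following property. Suppose a coordinate-wise linear algorithm of order $m\le c\log\tau$ has time constant $\tau\ge\tau_0$ in every dimension. Then $\kappa\le\tau^{4/3+\eta}$ if $d=1$, and $\kappa\le\tau^{1+\eta}$ if $d\ge2$. □

*Proof.* Now $e^\Phi$ is a scalar rational function of degree at most $m$. Write one of its zeros or poles as $re^{i\omega_l}a$, with $|a|<1$, and put $\lambda=\epsilon^\sigma$. By (11), it contributes $\pm\operatorname{Re}[\lambda e^\lambda/(e^\lambda-a)]$ to $\beta(\sigma)$.

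The expression in brackets is $O(\lambda/|1-a|)$ when $\lambda\le|1-a|$. Otherwise it is $1+O(\lambda+|1-a|/\lambda)$. Consequently,

$$
\int_0^1\operatorname{dist}(\beta,\mathbb Z)\,d\sigma=O(m/\ell)\le\eta^2
$$

for small $c$. Also $s\le\eta$ for large $\tau$.

Let $\mathcal E:=\{\sigma:\beta(\sigma)\ge2-\eta\}$. Outside $\mathcal E$ we have $\beta\le1+\eta$, except on a set of measure at most $\eta$. Let $g:=\max(\{0\}\cup\gamma(\mathcal E))$. Splitting the integral at the first point of $\mathcal E$ after $\sigma'$, if there is one, and using (12) gives

$$
\int_{\sigma'}^1\beta\le1-\sigma'+\min\{g,1-\sigma'\}+O(\eta)\qquad(0\le\sigma'\le1).
$$

Take $q:=\min\{dg/2,\ d/(d+1)\}$. Since $\alpha\ge1-\eta$ on $\mathcal E$, (16) gives $\int_0^q\beta\le O(\eta)$. Therefore

$$
\int_0^1\beta\le1-q+\min\{2q/d,\ 1-q\}+O(\eta).
$$

This is at most $1+O(\eta)$ for $d\ge2$, and at most $4/3+O(\eta)$ for $d=1$. We conclude by (12), after rescaling $\eta$. □

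### B. Design of algorithms that meet the limitation

We begin with two known tools. The first is the Zames–Falb criterion for exponential rates [11], [12], combined with an internal model. Throughout this subsection, $w:=\rho^2/\zeta$, so that $|\zeta|\ge\rho$ corresponds to $|w|\le\rho$.

**Lemma 7** (Sufficient condition). Let $W$ be a real scalar rational function with no poles in $|\zeta|\ge\rho$, with $W(\infty)=1$, and with $W(e^{i\omega_l})=\kappa$ for all $l$. Let $M=\sum_{t\ge1}h_t(1-w^t)$, where the $h_t\ge0$ are summable. Suppose that $\operatorname{Re}(MW)>0$ on $|\zeta|=\rho$. If $(A,B_c,C_c)$ is a minimal realization of $(1-W)/(\kappa-1)$, then

$$
z_{k+1}=Az_k+B_c(y_k-x_k),\qquad x_k=C_cz_k,\tag{20}
$$

applied coordinate-wise, has time constant $\tau$ globally in every dimension. □

*Proof.* We have $C_c(e^{i\omega_l}I-A)^{-1}B_c=-1$. Hence $z_k=-\operatorname{Re}\sum_l(e^{i\omega_l}I-A)^{-1}B_c\theta_k^{(l)}$ solves (20) with $x_k=x^\star(\theta_k)$ and $y_k=0$. Subtracting this solution reduces the claim to $\theta=0$.

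With the signals (6), put $\varphi_k:=(\kappa-1)\big(f_\circ(x_k)-f_\circ(0)-\frac12\|x_k\|^2\big)-\frac12\|u_k\|^2$. The interpolation inequalities for $\mathcal F_n$ [19], applied to $x_k$, $x_{k'}$, and the origin, read

$$
0\le\varphi_k\le\langle u_k,v_k\rangle,\qquad\langle u_k,v_{k'}\rangle\le\big(\langle u_k,v_k\rangle-\varphi_k\big)+\varphi_{k'} .
$$

Multiply the last inequality, with $k'=k-t$, by $h_t\rho^{-2k'}$, and sum over $1\le t\le k\le N$. This gives $\langle u,Mv\rangle_N\ge0$, where $\langle u,v\rangle_N:=\sum_{k=0}^N\rho^{-2k}\langle u_k,v_k\rangle$.

Now $v=-Wu+v^0$, with $v_k^0=(\kappa-1)C_cA^kz_0$. By causality and Parseval's identity, there are $\delta,C>0$, independent of $N$, such that

$$
\delta\|u\|_N^2\le\langle u,MWu\rangle_N\le\langle u,Mv^0\rangle_N\le C\|u\|_N\|z_0\| .
$$

Thus $\|u_k\|=O(\rho^k\|z_0\|)$. The spectral radius of $A$ is below $\rho$, so the same bound holds for $z_k$ and $y_k$. □

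The second tool is root-exponential rational approximation near a corner; see [20]. Define

$$
\mathcal K:=\{\xi:|1-\xi|\le\rho\},\qquad\mathcal D:=\{\xi:|\arg\xi|\le5\pi/9,\ 1/(4\tau)\le|\xi|\le4\}.
$$

**Lemma 8** (Rational approximation). Let $\tau\ge2$. Let $F$ be analytic near $\mathcal D$, real on the real axis, and bounded by $\tau^2$ on $\mathcal D$. Then some real rational function of degree $O(\log^2\tau)$ is within $\tau^{-2}$ of $F$ on $\mathcal K$. □

*Proof.* On $\mathcal K$ we have $\operatorname{Re}\xi\ge1/(2\tau)$ and $|\xi|\le2$. Thus every $\xi'\in\partial\mathcal D$ is at distance at least $|\xi'|/6$ from $\mathcal K$. Split $\partial\mathcal D$ into $O(\log\tau)$ arcs, each of length at most half its distance from $\mathcal K$. In Cauchy's formula for $F$, expand the kernel about a point $\xi_0$ of each arc:

$$
\frac1{\xi'-\xi}=-\sum_{t\ge0}\frac{(\xi'-\xi_0)^t}{(\xi-\xi_0)^{t+1}} .
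$$

The ratio is at most $1/2$, so $O(\log\tau)$ terms per arc suffice. Averaging the resulting function $\tilde F(\xi)$ with $\overline{\tilde F(\bar\xi)}$ makes it real. □

We now describe the design. Fix $s\in[0,s_*)$ and a small $\eta>0$. With $R$ as in (5), set

$$
a:=\frac{2(\sqrt2-1)}d,\qquad p:=s+\Big(1-\frac1{\sqrt2}\Big)R,
$$

$$
J:=\tau^{p/d},\quad\chi:=\tau^{-2(p-s)/d},\quad\Delta:=\tau^{-p-(d+1)\eta},\quad b:=\tau^{-1+2s/d-(d+2)\eta}.
$$

The values of $a$ and $p$ are the equality case in the proof of Theorem 5. They satisfy $a<0.83$, $s<p<s_*$, and

$$
\chi(\Delta/b)^a=\tau^{a\eta},\qquad1+\frac{2p}d-a(p-s)=\Gamma(s).\tag{21}
$$

Let $\mathcal U\subset\mathbb Z^d$ consist of the $2d$ signed coordinate vectors, and let $\mathcal J:=\{j\in\mathbb Z^d:|j|\le J\tau^\eta\}$. By Assumption 3, the points $e^{ij\cdot\omega}$ with $j\in\mathcal J$ are at least $\Delta$ apart when $\tau$ is large.

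The algorithm models the low harmonics, together with the harmonics that fall near a frequency of the exosystem:

$$
\mathcal I:=\big\{j\in\mathcal J:\ |j|\le\tau^{s/d},\ \text{ or }\ |e^{ij\cdot\omega}-e^{ij'\cdot\omega}|\le2\tau^s\Delta\ \text{ for some }j'\in\mathcal U\big\}.
$$

This set is symmetric, contains $\mathcal U$, and has $O(\tau^s)$ elements. Finally, put $\xi_j:=1-e^{ij\cdot\omega}w$, and define

$$
X_j(\xi):=\frac{|j|^2}{J^2}+\chi\big((1+\xi/b)^a-1\big),\qquad Q_j(\xi):=\frac1{1-e^{-X_j(\xi)}},
$$

$$
Z(\xi):=\Big(1+\frac{\tau^{-\eta}}\xi\Big)^{1-a-\eta}\Big(1+\frac{\tau^{s-\eta}\Delta}\xi\Big)^a,\qquad N(w):=\prod_{j\in\mathcal U}\frac{\xi_j-(1-\rho^2)}{\rho^2\xi_j}.
$$

---

**Algorithm 1:** Design with a prescribed memory

**Data:** $\omega$, $\kappa$, $\tau$, $s$, $\eta$

1. $\tilde Z,\ \tilde Q_j=\tilde Q_{-j}\leftarrow$ approximants of $Z$ and $Q_j$, $j\in\mathcal I$, from Lemma 8.
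2. $W_0\leftarrow\prod_{j\in\mathcal U}\tilde Z(\xi_j)\prod_{j\in\mathcal I}\tilde Q_j(\xi_j)$, scaled to equal one at $w=0$.
3. $W\leftarrow\big(\kappa^{-1}+(1-\kappa^{-1})N/W_0\big)^{-1}$.
4. $(A,B_c,C_c)\leftarrow$ a minimal realization of $(1-W)/(\kappa-1)$ in the variable $\zeta$.

**Result:** the algorithm (20)

---

**Theorem 9** (Attainability). For every $\eta>0$ there is $\tau_0=\tau_0(\eta,\omega)$ with the following property. Suppose that

$$
\tau\ge\tau_0,\qquad m\ge(\log\tau)^3,\qquad1<\kappa\le\tau^{-\eta}K(\tau,m).
$$

Then some coordinate-wise linear algorithm of order at most $m$ has time constant $\tau$ globally in every dimension. □

*Proof.* We first analyze Algorithm 1 for fixed $s$, with $\eta$ small in terms of $d$, as $\tau\to\infty$. Estimates are uniform in $w$. Terms $O(\eta)$ in exponents have constants depending only on $d$.

We use the inequality

$$
|\arg(1-e^{-X})|\le|\arg X|\qquad(\operatorname{Re}X>0).\tag{22}
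$$

By the Schwarz–Pick lemma, it holds for every analytic self-map of the right half-plane that is real on the real axis.

*Step 1: The factors can be approximated.* Write

$$
X_j(\xi)-X_j(0)=\frac{a\chi\xi}b\int_0^1(1+t\xi/b)^{a-1}\,dt .
$$

Let $|\arg\xi|\le5\pi/9$ and $|\xi|\le4$. The argument of the integrand lies between $-(1-a)\arg\xi$ and $0$, and its modulus is at least $(5/b)^{a-1}$. Also $\chi b^{-a}\ge1$ by (21). Hence

$$
|\arg(X_j(\xi)-X_j(0))|\le|\arg\xi|,\qquad|\arg X_j(\xi)|\le|\arg\xi|,\qquad|X_j(\xi)|\ge c|\xi|.\tag{23}
$$

Moreover, $X_j+\chi$ lies in the sector of half-angle $5a\pi/9<\pi/2$, and $\chi\to0$. Therefore, on $\mathcal D$,

$$
|1-e^{-X_j}|\ge c'\min\{1,|X_j|\}\ge c''/\tau .
$$

So $Q_j$ and $Z$ are analytic and $O(\tau)$ on $\mathcal D$, and Lemma 8 applies.

For $|w|\le\rho$, every $\xi_j$ lies in $\mathcal K$, where $|Q_j|\ge1/2$ and $|Z|\ge1$. Replacing all $O(\tau^s)$ factors by their approximants thus changes the product by a factor $1+o(1)$. The degree of $W$ is $O(\tau^s\log^2\tau)$.

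*Step 2: The multiplier.* Define

$$
H(w):=\sum_{j\in\mathbb Z^d}e^{-X_j(\xi_j)},\qquad M(w):=H(1)-H(w).
$$

The function $-X_0(1-w)$ has positive Taylor coefficients beyond the constant term. Hence $e^{-X_0(1-w)}$ has positive, summable Taylor coefficients. The $t$-th coefficient of $H$ is the $t$-th of these times $\sum_je^{-|j|^2/J^2}e^{itj\cdot\omega}$, which is positive by Poisson summation. Thus $M$ has the form required in Lemma 7, and $\operatorname{Re}M>0$ for $|w|\le\rho$.

For $|w|\le1$, let $j(w)$ minimize $|\xi_j|$ over $\mathcal J$. Every other $j\in\mathcal J$ has $|\xi_j|\ge\Delta/2$, so (21) gives $\operatorname{Re}X_j(\xi_j)\ge c\tau^{a\eta}-1$. For $j\notin\mathcal J$, (23) gives $\operatorname{Re}X_j(\xi_j)\ge|j|^2/J^2$. All terms of $H$ other than $j(w)$ therefore sum to $O(\tau^{-10})$ in absolute value.

In particular, $H(1)=1+O(\tau^{-10})$. For $|w|\le\rho$ and $j=j(w)$, we obtain

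$$
M=\big(1+O(\tau^{-9})\big)\big(1-e^{-X_j(\xi_j)}\big),\qquad\prod_{j'\in\mathcal I\setminus\{j\}}Q_{j'}(\xi_{j'})=1+o(1).\tag{24}
$$

At $w=0$ all $\xi_j$ equal one, so the scaling in line 2 of Algorithm 1 is $1+o(1)$.

*Step 3: Phase of $MW_0$.* The points $e^{ij\cdot\omega}$ with $j\in\mathcal U$ are distinct and independent of $\tau$. Hence, at each $w$, all but at most one of the factors $Z(\xi_j)$ equal $1+o(1)$. There are two cases.

- If $j(w)\in\mathcal I$, then $M\prod_{j\in\mathcal I}Q_j(\xi_j)=1+o(1)$ by (24). Also $|\arg Z|\le(1-\eta)\pi/2$.
- If $j=j(w)\notin\mathcal I$, then $|j|^2/J^2>\chi$, so $|\arg X_j(\xi_j)|\le a\pi/2$. By (22) and (24), $|\arg M|\le a\pi/2+o(1)$. Moreover, $|\xi_{j'}|>\tau^s\Delta$ for all $j'\in\mathcal U$, since otherwise $j(w)$ would belong to $\mathcal I$. Hence $|\arg Z(\xi_{j'})|\le(1-a-\eta)\pi/2+o(1)$.

In both cases,

$$
|\arg(MW_0)|\le(1-\eta)\frac\pi2+o(1)\qquad(|w|\le\rho).\tag{25}
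$$

*Step 4: Exact interpolation.* The function $N$ is bounded on $|w|\le\rho$, uniformly in $\tau$. It equals one at $w=0$ and vanishes at $\zeta=e^{\pm i\omega_l}$. So $W$ takes the values required in Lemma 7. It remains to prove that

$$
\frac1{MW}=\frac1{\kappa M}+\Big(1-\frac1\kappa\Big)\frac N{MW_0}\tag{26}
$$

has positive real part on $|w|\le\rho$. This also excludes poles of $W$ there.

If $|\xi_j|\ge\tau^{-1+\eta}$ for all $j\in\mathcal U$, then $N=1+o(1)$. By (25), both terms of (26) have positive real part.

Otherwise $|\xi_j|<\tau^{-1+\eta}$ for some $j\in\mathcal U$, and then $j=j(w)$. Since $\operatorname{Re}\xi_j\ge1/(2\tau)$, (22)–(24) give $\cos\arg M\ge\tau^{-\eta}/3$. Furthermore,

$$
\frac1{|Q_j(\xi_j)|}\le|X_j(\xi_j)|\le\frac1{J^2}+\frac{\chi|\xi_j|}b\le\tau^{-2p/d+O(\eta)},\qquad|Z(\xi_j)|\ge\tau^{1-a(p-s)-O(\eta)} .
$$

By (21), $|W_0|\ge\tau^{\Gamma(s)-O(\eta)}$. The real part of the first term of (26) therefore exceeds the modulus of the second whenever $\kappa\le\tau^{\Gamma(s)-C\eta}$, for a suitable $C=C(d)$. Lemma 7 then applies.

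*Step 5: Choice of $s$.* Among the multiples of $\eta$ in $[0,s_*)$, take the largest $s$ such that $s=0$ or $\tau^{s+\eta}\le m$. Only finitely many values occur, so one threshold $\tau_0$ serves for all of them. The order $O(\tau^s\log^2\tau)$ is at most $m$, and $\tau^{\Gamma(s)}\ge\tau^{-O(\eta)}K(\tau,m)$. Rescaling $\eta$ completes the proof. □

## V. The optimal time constant

The limitation and the design now match.

**Theorem 10** (Memory–rate law). Under Assumptions 1–3, the optimal time constant of Definition 2 satisfies (1) as $\kappa\to\infty$, uniformly in $m\ge(\log\kappa)^3$. The lower bound in (1) holds for all $m\ge1$. □

*Proof.* The maximum in (1) is the solution $\bar\tau$ of $K(\bar\tau,m)=\kappa$. It lies between $\kappa^{3/5}$ and $\kappa^{1/(1+c_1)}$. Also $K(\lambda\tau,m)\ge\lambda K(\tau,m)$ for $\lambda\ge1$.

Fix a small $\eta>0$ and let $\kappa$ be large. The value $\tau=\bar\tau\kappa^\eta$ is at most $\kappa$ and satisfies the hypotheses of Theorem 9, so it is achievable. The value $\tau=\bar\tau\kappa^{-\eta}$ satisfies $\tau^\eta K(\tau,m)<\kappa$. By Theorem 5 it is not achievable, and hence no smaller value is. □

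*Example 1.* The table lists the exponent of $\kappa$ in the time constant. The second column comes from Theorem 6, and the others from Theorem 10.

| $d$ | Coordinate-wise linear, bounded order | $m=(\log\kappa)^3$ | Unrestricted $m$ | Memory needed for the unrestricted exponent |
|---|---|---|---|---|
| 1 | at least $3/4$ | $\frac{7+4\sqrt2}{17}\approx0.7445$ | $3/5$ | $\kappa^{1/5+o(1)}$ |
| 2 | at least $1$ | $\frac{2+\sqrt2}{4}\approx0.8536$ | $2/3$ | $\kappa^{1/3+o(1)}$ |
| 3 | at least $1$ | $\frac{3}{9-4\sqrt2}\approx0.8974$ | $5/7$ | $\kappa^{3/7+o(1)}$ |

□

*Remark 2* (Quadratic losses). This trade-off does not appear on quadratics. Following the gain-margin approach of [6] and [21], take $\rho^{2d}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and

$$
W=\kappa\Big(\frac{1-\mathcal B}{1+\mathcal B}\Big)^2,\qquad\mathcal B(\zeta):=\prod_{j\in\mathcal U}\frac{\rho(\zeta-e^{ij\cdot\omega})}{\zeta-\rho^2e^{ij\cdot\omega}} .
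$$

Then $W(\infty)=1$ and $W(e^{i\omega_l})=\kappa$. Since $|\mathcal B|<1$ for $|\zeta|>\rho$, the function $W$ is analytic there and avoids $(-\infty,0]$. By the determinant formula in the proof of Lemma 1, the algorithm (20) has all closed-loop poles in $|\zeta|\le\rho$ for every quadratic $f_\circ$. So on quadratics, $4d$ states per variable give a time constant $O(d\sqrt\kappa)$. □

## VI. Conclusions

For a smooth strongly convex loss translated by a generic quasi-periodic signal, we determined how the best high-dimensional time constant of a smooth time-invariant algorithm depends on its number of states. The law is sharp up to factors $\kappa^{o(1)}$ once $m\ge(\log\kappa)^3$. It shows that the optimal speed requires a model that is larger than the exosystem by a power of the condition number. It remains open whether algorithms with an explicit clock obey the same law, and what replaces it in fixed dimension or when the shape of the loss also depends on the exosystem.
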